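# Stochastic $H_\infty$ Control with Markovian Regime Switching: Exact Riccati Criteria under Partial Information and for Linear Output Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper treats finite-horizon $H_\infty$ control of a linear regime switching system with two multiplicative Brownian noises, one of which is hidden from the controller. The coefficients are deterministic in each regime, and the weights satisfy the standard definiteness conditions. Xiang and Shi obtained a robust closed-loop saddle point for levels $\gamma$ above a threshold $\gamma^*$, assuming that two Riccati equations have solutions obeying three sign conditions. We remove this assumption and prove the converse. We also show that $\gamma^*$ is the gain of the uncontrolled system, so that it cannot be lowered without a measurement. We then add a measurement corrupted by an unknown signal of finite energy. In every dimension, a causal linear controller of arbitrary memory with gain less than $\gamma$ exists if and only if two coupled stochastic Riccati inequalities are solvable at some smaller level. For a scalar state the criterion is exact among nonlinear controllers as well. An example shows that this fails in dimension two.

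## 1 Introduction

An $H_\infty$ controller bounds the output energy by a multiple of the disturbance energy. Its design leads to a zero-sum linear-quadratic game, and hence to Riccati equations with an indefinite quadratic term; see Başar and Bernhard [1]. A solution of these equations yields a controller by completion of squares. The harder questions are whether a solution exists, and whether a controller can exist without one.

Under complete information much is known about existence. Sun, Li and Yong [13] related Riccati solvability to uniform convexity, and Zhang, Li and Xiong [22] treated regime switching. For zero-sum games, solvability under uniform convexity-concavity is due to Sun [12] and, with regime switching, to Wu, Li and Zhang [17]. Zhang and Xu [21] solved a class of game Riccati equations with random coefficients.

Xiang and Shi [18] considered a controller that sees the Markov chain and only one of two Brownian motions. Their main result [18, Theorems 4.4 and 4.5] gives a closed-loop saddle point with $H_\infty$ performance. It assumes that $\gamma>\gamma^*$, that the equations (2.11)–(2.12) below are solvable, and that the solution satisfies (2.13). Neither solvability nor necessity is proved there, and the partially observed problem is proposed for future study.

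For output feedback, the deterministic answer consists of two Riccati equations and a coupling condition (Doyle et al. [5]), or of the corresponding inequalities (Gahinet and Apkarian [6]). With multiplicative noise, Hinrichsen and Pritchard [7] obtained coupled matrix inequalities for finite-dimensional time-invariant compensators on the infinite horizon. For jump systems without Brownian noise, Pan and Başar [9] gave a set of sufficient conditions and a set of necessary ones. The matrix inequalities of de Farias et al. [3] and Li and Ugrinovskii [8] concern linear controllers whose coefficients depend on the current regime. Xiao, Yang and Meng [19] studied a partially observed $H_2/H_\infty$ problem with additive noise. We know of no exact criterion for controllers of arbitrary memory when a multiplicative noise is hidden.

Our results hold under the assumptions (H1)–(H3) of [18], and are as follows.

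(1) The threshold $\gamma^*$ equals the gain of the zero control. Under partial information, even advance knowledge of the disturbance does not lower it (Proposition 3.1).

(2) The inequality $\gamma>\gamma^*$, the solvability of (2.11)–(2.13), and the existence of a robust closed-loop saddle point are equivalent (Theorem 4.1).

(3) With an observation $y=Hx+w$, where $w$ is unknown and has finite energy, we characterize the levels achievable by causal linear controllers (Theorem 5.1). The criterion is a stochastic inequality version of (2.11)–(2.12), and it provides an observer with $n$ states and adapted coefficients.

(4) If $H=0$ or the state is scalar, the criterion is exact among nonlinear controllers too, and its solutions can be taken to be functions of time and regime (Theorem 5.2). Both conclusions can fail in dimension two when $H\ne0$.

Section 2 formulates the problems, and Section 3 identifies $\gamma^*$. Sections 4 and 5 treat partial information and partial observation, respectively. Section 6 gives the examples, and Section 7 concludes.

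## 2 Preliminaries and problem formulation

Fix $T>0$. Let $W,\overline W$ be one-dimensional Brownian motions, and let $\alpha$ be an irreducible finite Markov chain with generator $(\lambda_{jk})$ and a fixed initial state. The three processes are independent. Every regime has positive probability at every $t>0$.

Let $\mathbb F$ and $\mathbb G$ be the augmented filtrations of $(W,\overline W,\alpha)$ and $(W,\alpha)$. The filtration $\mathbb F^t$ is given by
$$\mathcal F^t_s=\mathcal G_s\vee\sigma\{\overline W(r)-\overline W(t):t\le r\le s\},\qquad s\ge t .$$
We write $L^2_{\mathbb F}$, $L^2_{\mathbb G}$ for the square-integrable progressive processes, and $\|\cdot\|$ for the $L^2$ norm of a process or a random variable. Processes on $[t,T]$ are extended by zero. The notation $M\gg0$ means that $M\ge cI$ for a constant $c>0$. Functions of $(s,j)$ are evaluated at $(s,\alpha(s))$ in stochastic expressions, and $K$ is a generic constant.

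For $x\in\mathbb R^n$, $u\in\mathbb R^m$, $v\in\mathbb R^{n_v}$, set
$$f=Ax+B_1u+B_2v,\qquad h=Cx+D_1u+D_2v,\qquad \bar h=\bar Cx+\bar D_1u+\bar D_2v,$$
$$\ell=\langle Qx,x\rangle+2\langle Sx,(u,v)\rangle+\langle R(u,v),(u,v)\rangle,\qquad R=\mathrm{diag}(R_1,R_2).$$
Put $B=(B_1,B_2)$, $D=(D_1,D_2)$ and $\bar D=(\bar D_1,\bar D_2)$. The state equation and the cost are
$$dx=(f+b)ds+(h+\sigma)dW+(\bar h+\bar\sigma)d\overline W,\qquad x(t)=\xi\in L^2(\mathcal F_t),\tag{2.1}$$
$$J(t,\xi;u,v)=\mathbb E\Big[\langle Gx(T)+2g,x(T)\rangle+\int_t^T\big(\ell+2\langle q,x\rangle+2\langle\rho,(u,v)\rangle\big)ds\Big].\tag{2.2}$$
Let $J_\gamma=J-\gamma^2\|v\|^2$. A superscript $0$ on $J$ or $J_\gamma$ refers to the homogeneous problem, in which $b,\sigma,\bar\sigma,g,q,\rho$ vanish. In each regime the data are deterministic, and we assume throughout:

**(H1)** $A,b\in L^1(0,T)$; $\ B,C,\bar C,\sigma,\bar\sigma\in L^2(0,T)$; $\ D,\bar D\in L^\infty(0,T)$.

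**(H2)** $Q,q\in L^1(0,T)$; $\ S,\rho\in L^2(0,T)$; $\ R\in L^\infty(0,T)$; and $Q,R,G$ are symmetric.

**(H3)** $G\ge0$, $\ R\gg0$, $\ Q-S^\top R^{-1}S\ge0$.

The observation matrix $H(\cdot,j)$ used below belongs to $L^2(0,T;\mathbb R^{n_y\times n})$. Define
$$a(s)=1+\sum_j\big(|A|+|Q|+|B|^2+|C|^2+|\bar C|^2+|S|^2+|H|^2\big)(s,j),\qquad \mathcal N=a|x|^2+|u|^2+|v|^2.$$
Then $a\in L^1(0,T)$, and $(J^0)^{1/2}$ is a seminorm in $(\xi,u,v)$. The homogeneous system, with or without its $d\overline W$ term, satisfies
$$\mathbb E\sup_s|x(s)|^2+J^0\le K(\|\xi\|^2+\|u\|^2+\|v\|^2),\tag{2.3}$$
$$\mathbb E\sup_{s\le\tau}|x(s)|^2+\mathbb E\int_t^\tau\mathcal N\,ds\le K\,\mathbb E\int_t^\tau\ell\,ds\qquad(\xi=0,\ \tau\text{ a stopping time}),\tag{2.4}$$
$$\mathbb E|x(s')-x(s)|^2\le K\,\mathbb E\int_s^{s'}\mathcal N\,dr.\tag{2.5}$$
These are the usual estimates for linear equations. For (2.4), regard $(u,v)+R^{-1}Sx$ as the input; its square is at most $K\ell$ by (H3).

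We use the following rules for conditioning integrals over $[t,s]$ (cf. [20]). Conditioning on $\mathcal G_T$ or on $\mathcal F_t\vee\mathcal G_T$ commutes with $ds$ and $dW$ integrals and annihilates $d\overline W$ integrals. Conditioning on $\mathcal F^t_T$ commutes with all three.

Write $\hat x=\mathbb E[x|\mathcal G_s]$ and $\tilde x=x-\hat x$, and likewise for $v$ and $\xi$. A *closed-loop saddle point* on $[t,T]$ is a pair of laws
$$u=\Theta_1\hat x+\bar v_1,\qquad v=\Theta_2\hat x+F\tilde x+\bar v_2,$$
with $\Theta(\cdot,j),F(\cdot,j)\in L^2(t,T)$ and $\bar v\in L^2_{\mathbb G}\times L^2_{\mathbb F}$, that has the following property for every $\xi$. Against the second law, the first minimizes $J_\gamma$ over $u\in L^2_{\mathbb G}$. Against the first law, the second maximizes $J_\gamma$ over $v\in L^2_{\mathbb F}$.

**Problem (R-SCG)** [18]**.** Find a closed-loop saddle point on $[0,T]$ such that $\sup_{v\ne0}J^0(0,0;\Theta_1\hat x,v)^{1/2}/\|v\|<\gamma$.

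The threshold introduced in [18] is
$$\gamma^*=\inf_{u\in L^2_{\mathbb G}}\ \sup_{0\ne v\in L^2_{\mathbb F}}\frac{J^0(0,0;u,v)^{1/2}}{\|v\|}.\tag{2.6}$$

In the partially observed problem the system is homogeneous and starts from $x(0)=0$. Besides $(W,\alpha)$, the controller sees
$$y=Hx+w,\tag{2.7}$$
where $w\in L^2_{\mathbb F}$ is a second unknown disturbance.

**Definition 2.1.** A *controller* is a map $\kappa:[0,T]\times\Omega\times L^2(0,T;\mathbb R^{n_y})\to\mathbb R^m$, measurable for the product of the $\mathbb G$-progressive and Borel $\sigma$-algebras, such that $\kappa(s,\omega,y)=\kappa(s,\omega,y\mathbf 1_{[0,s]})$ and $\kappa y\in L^2_{\mathbb F}$ for all $y\in L^2_{\mathbb F}$. It is *linear* if $y\mapsto\kappa(\cdot,\omega,y)\in L^2(0,T)$ is linear for almost every $\omega$, and $\|\kappa y\|\le K\|y\|$ on $L^2_{\mathbb F}$. Its *gain* is the least $\gamma\in[0,\infty]$ such that
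$$J^0(0,0;\kappa y,v)\le\gamma^2\big(\|v\|^2+\|y-Hx\|^2\big)\qquad\text{for all }v,y\in L^2_{\mathbb F}.\tag{2.8}$$

The pairs $(v,y)$ parametrize all square-integrable closed-loop trajectories. So (2.8) is the usual gain from $(v,w)$ whenever the loop is well posed.

**Problem (R-PO).** Find a controller with gain less than $\gamma$.

For $Y,Z,\Lambda\in\mathbb S^n$, consider the quadratic form
$$\begin{aligned}\mathcal H[Y,Z,\Lambda](x,u,v)&=2\langle Yx,f\rangle+\langle Yh,h\rangle+2\langle\Lambda x,h\rangle+\langle Z\bar h,\bar h\rangle+\ell-\gamma^2|v|^2\\&=\langle\mathcal Qx,x\rangle+2\langle\mathcal Sx,(u,v)\rangle+\langle\mathcal R(u,v),(u,v)\rangle.\end{aligned}\tag{2.9}$$
With $R_\gamma=\mathrm{diag}(R_1,R_2-\gamma^2I)$, its blocks are
$$\begin{aligned}\mathcal Q&=YA+A^\top Y+C^\top YC+\Lambda C+C^\top\Lambda+\bar C^\top Z\bar C+Q,\\ \mathcal S&=B^\top Y+D^\top YC+D^\top\Lambda+\bar D^\top Z\bar C+S,\\ \mathcal R&=R_\gamma+D^\top YD+\bar D^\top Z\bar D.\end{aligned}$$
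Subscripts $1$ and $2$ refer to $u$ and $v$, and $\Lambda$ is omitted when it is zero. Put
$$\mathcal K[Y,\Lambda]=(\mathcal Q-\mathcal S_2^\top\mathcal R_{22}^{-1}\mathcal S_2)[Y,Y,\Lambda],\qquad\mathcal M[Y,Z,\Lambda]=\mathcal Q-\mathcal S^\top\mathcal R^{-1}\mathcal S.$$
If $\mathcal R_{11}\ge\delta I$ and $\mathcal R_{22}\le-\delta I$, then $\langle\mathcal R(u,v),(u,-v)\rangle\ge\delta|(u,v)|^2$, so $\mathcal R^{-1}$ has operator norm at most $1/\delta$. When the relevant blocks have these signs,
$$\langle\mathcal Kx,x\rangle=\max_v\mathcal H[Y,Y,\Lambda](x,0,v),\qquad\langle\mathcal Mx,x\rangle=\min_u\max_v\mathcal H[Y,Z,\Lambda](x,u,v).\tag{2.10}$$

Let $\mathcal DY(s,j)=\dot Y(s,j)+\sum_k\lambda_{jk}Y(s,k)$. The Riccati equations and sign conditions of [18] read
$$\mathcal D\Pi+\mathcal K[\Pi]=0,\qquad\Pi(T)=G,\tag{2.11}$$
$$\mathcal DP+\mathcal M[P,\Pi]=0,\qquad P(T)=G,\tag{2.12}$$
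$$\mathcal R_{22}[\Pi,\Pi]\ll0,\qquad\mathcal R_{11}[P,\Pi]\gg0,\qquad\mathcal R_{22}[P,\Pi]\ll0.\tag{2.13}$$

Given $\delta>0$, let $\mathcal R_{22}^\flat$ be obtained by replacing each eigenvalue $\lambda$ of $\mathcal R_{22}$ with $\min(\lambda,-\delta)$. This is the projection onto a closed convex set, so it is a Lipschitz operation. Also $\mathcal R_{22}^\flat\le\mathcal R_{22}$. We write $\mathcal R^\flat,\mathcal K^\flat,\mathcal M^\flat$ when this replacement is made.

## 3 The disturbance attenuation parameter

Let $\gamma_0=\sup_{v\ne0}J^0(0,0;0,v)^{1/2}/\|v\|$ be the gain of the uncontrolled system. The next proof hides a disturbance from $\mathbb G$ by giving it a random sign.

**Proposition 3.1.** *Let (H1)–(H3) hold. Then*
$$\gamma^*=\gamma_0=\sup_{0\ne v\in L^2_{\mathbb F}}\ \inf_{u\in L^2_{\mathbb G}}\frac{J^0(0,0;u,v)^{1/2}}{\|v\|},$$
*and the last supremum may be restricted to disturbances with $\hat v=0$.*

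*Proof.* The sup-inf is at most $\gamma^*$, and the choice $u=0$ gives $\gamma^*\le\gamma_0$. It remains to bound the restricted sup-inf from below.

Let $v\ne0$ vanish on $[0,\tau_0]$ and be $\mathbb F^{\tau_0}$-progressive, for some $\tau_0>0$. Such processes are dense in $L^2_{\mathbb F}$, by martingale convergence applied to simple processes. For $0<\tau<\tau_0$ put
$$\varsigma=\operatorname{sgn}\big[\overline W(\tau/2)\,(\overline W(\tau)-\overline W(\tau/2))\big].$$
This sign is centered, independent of $\mathcal F^\tau_T$, and even in $\overline W$. In particular $\widehat{\varsigma v}=0$.

Take any $u\in L^2_{\mathbb G}$. Let $x$ be the homogeneous state from zero with inputs $(u,\varsigma v)$, and let $c=J^0(0,0;u,\varsigma v)^{1/2}$. On $[\tau,T]$, the process $\mathbb E[\varsigma x|\mathcal F_T^\tau]$ is the state with inputs $(0,v)$ and initial value $\xi_\tau=\mathbb E[\varsigma x(\tau)|\mathcal G_\tau]$. Jensen's inequality and (2.3) give
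$$c\ge J^0(\tau,\xi_\tau;0,v)^{1/2}\ge J^0(0,0;0,v)^{1/2}-K\|\xi_\tau\|.$$
Now
$$x(\tau)=\int_0^\tau(B_1u\,ds+D_1u\,dW)+\int_0^\tau\bar D_1u\,d\overline W+\int_0^\tau(Ax\,ds+Cx\,dW+\bar Cx\,d\overline W).$$
The first term is $\mathcal G_\tau$-measurable. Given $\mathcal G_\tau$, the second is a Wiener integral, hence odd in $\overline W$. Neither contributes to $\xi_\tau$. By (2.4), the third has norm at most $Kc(\int_0^\tau a)^{1/2}$. Therefore
$$\inf_uJ^0(0,0;u,\varsigma v)^{1/2}\ge\frac{J^0(0,0;0,v)^{1/2}}{1+K(\int_0^\tau a)^{1/2}}.$$
Divide by $\|\varsigma v\|=\|v\|$, let $\tau\downarrow0$, and take the supremum over $v$. ∎

The following bounded real lemma is of a known type [7, 13, 22]. We prove it under (H1)–(H3), since the argument is needed again in Section 5.

**Lemma 3.1.** *If $\gamma>\gamma_0$, then (2.11) has a solution on $[0,T]$ with $\Pi\ge0$ and $\mathcal R_{22}[\Pi,\Pi]\le-(\gamma^2-\gamma_0^2)I$ a.e.*

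*Proof.* Take $\delta=\gamma^2-\gamma_0^2$. The equation $\mathcal D\Pi+\mathcal K^\flat[\Pi]=0$, $\Pi(T)=G$, has a maximal solution. Indeed, on bounded sets its right side is bounded by $Ka(s)$ and Lipschitz with constant $Ka(s)$. With $F=-(\mathcal R^\flat_{22})^{-1}\mathcal S_2$, we have
$$\begin{aligned}\pi(x,v)&:=\langle\mathcal D\Pi x,x\rangle+\mathcal H[\Pi,\Pi](x,0,v)\\&=\langle\mathcal R^\flat_{22}(v-Fx),v-Fx\rangle+\langle(\mathcal R_{22}-\mathcal R_{22}^\flat)v,v\rangle.\end{aligned}\tag{3.1}$$
Thus $\pi(x,0)\le0\le\pi(x,Fx)$. By Itô's formula,
$$J^0_\gamma(t,\xi;0,v)=\mathbb E\langle\Pi(t)\xi,\xi\rangle+\mathbb E\int_t^T\pi(x,v)\,ds.\tag{3.2}$$
The choices $v=0$ and $v=Fx$ yield
$$0\le\mathbb E\langle\Pi(t)\xi,\xi\rangle\le\sup_v\big[(\gamma_0\|v\|+K\|\xi\|)^2-\gamma^2\|v\|^2\big]\le K'\|\xi\|^2.$$
So $0\le\Pi(t,j)\le K'I$ for $t>0$, and the solution extends to $[0,T]$.

Let $t\in(0,T)$ be a Lebesgue point of $\mathcal R_{22}[\Pi,\Pi](\cdot,j)$, and let $\nu\in\mathbb R^{n_v}$. Take $\xi=0$, $v=\nu\mathbf 1_{\{\alpha(t)=j\}}$ on $[t,t+\tau]$, and $v=Fx$ afterwards. By (3.2),
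$$\mathbb E\int_t^{t+\tau}\pi(x,v)\,ds\le J^0_\gamma\le-\delta\|v\|^2\le-\delta\tau|\nu|^2\,\mathbb P(\alpha(t)=j).$$
On $[t,t+\tau]$, both $\mathbb E|x|^2$ and the probability of a jump are $O(\tau)$. Moreover $|\mathcal D\Pi+\mathcal Q|+|\mathcal S_2|^2\le Ka$. Hence the left side equals $\tau\,\mathbb P(\alpha(t)=j)\langle\mathcal R_{22}(t,j)\nu,\nu\rangle+o(\tau)$. It follows that $\mathcal R_{22}\le-\delta I$ a.e., so the truncation is inactive. ∎

## 4 Robust $H_\infty$ control of Problem (R-SCG)

Given a bounded $\mathbb G$-progressive weight $\Pi$, we introduce an auxiliary game with $\xi\in L^2(\mathcal G_t)$ and $u,v\in L^2_{\mathbb G}$:
$$d\hat x=f(\hat x,u,v)\,ds+h(\hat x,u,v)\,dW,\qquad\hat x(t)=\xi,\tag{4.1}$$
$$\hat J(t,\xi;u,v)=\mathbb E\Big[\langle G\hat x(T),\hat x(T)\rangle+\int_t^T\Big(\big(\ell+\langle\Pi\bar h,\bar h\rangle\big)(\hat x,u,v)-\gamma^2|v|^2\Big)ds\Big].\tag{4.2}$$

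**Lemma 4.1.** *Let $\gamma>\gamma_0$, and let $\Pi$ be given by Lemma 3.1. Then (2.12) has a solution on $[0,T]$ with $0\le P\le\Pi$, and (2.13) holds.*

*Proof.* Keep $\delta=\gamma^2-\gamma_0^2$. For small $c>0$ we have $\mathcal R_{11}[P,\Pi]\gg0$ on the open set $\{P(j)>-cI\text{ for all }j\}$. Let $P$ be the maximal solution of $\mathcal DP+\mathcal M^\flat[P,\Pi]=0$, $P(T)=G$, in this set. Put $\Theta=-(\mathcal R^\flat)^{-1}\mathcal S$ and $r=(u,v)-\Theta x$. Then
$$\varphi(x,u,v):=\langle\mathcal DPx,x\rangle+\mathcal H[P,\Pi](x,u,v)=\langle\mathcal R^\flat r,r\rangle+\langle(\mathcal R_{22}-\mathcal R^\flat_{22})v,v\rangle.$$
This identity and Itô's formula give
$$\varphi(x,\Theta_1x,0)\le0\le\varphi(x,u,\Theta_2x),\qquad\hat J=\mathbb E\langle P(t)\xi,\xi\rangle+\mathbb E\int_t^T\varphi\,ds.\tag{4.3}$$
Consequently
$$0\le\hat J(t,\xi;\Theta_1\hat x,0)\le\mathbb E\langle P(t)\xi,\xi\rangle\le\hat J(t,\xi;0,\Theta_2\hat x)\le\mathbb E\langle\Pi(t)\xi,\xi\rangle.$$
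The last step is Itô's formula for $\langle\Pi\hat x,\hat x\rangle$, together with $\pi\le0$. Hence $0\le P\le\Pi$, and $P$ extends to $[0,T]$. Finally, $\mathcal R_{11}[P,\Pi]\ge R_1$ and $\mathcal R_{22}[P,\Pi]\le\mathcal R_{22}[\Pi,\Pi]\le-\delta I$. So the truncation is inactive. ∎

**Theorem 4.1.** *Let (H1)–(H3) hold and $\gamma>0$. The following are equivalent.*

*(i) $\gamma>\gamma^*$.*

*(ii) Equations (2.11)–(2.12) have a solution on $[0,T]$ satisfying (2.13).*

*(iii) Problem (R-SCG) is solvable.*

*(iv) Some map $\mathbf u:L^2_{\mathbb F}\to L^2_{\mathbb G}$, not necessarily linear or causal, satisfies $\sup_{v\neq0}J^0(0,0;\mathbf u(v),v)^{1/2}/\|v\|<\gamma$.*

*In this case the solution in (ii) is unique, $0\le P\le\Pi$, and*
$$\mathcal R_{22}[P,\Pi]\le\mathcal R_{22}[\Pi,\Pi]\le-\big(\gamma^2-(\gamma^*)^2\big)I.$$
*Formula (4.4) below then gives a closed-loop saddle point on every $[t,T]$. If $\gamma<\gamma^*$, there is no closed-loop saddle point on $[0,T]$.*

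*Proof.* Proposition 3.1 and Lemmas 3.1 and 4.1 give (i)⇒(ii) and the stated bounds. Uniqueness follows from the local Lipschitz property. The implication (iii)⇒(iv) is immediate, and (iv)⇒(i) follows from the sup-inf formula in Proposition 3.1.

The implication (ii)⇒(iii) is the verification argument of [18], which we recall. Set
$$\Theta=-(\mathcal R^{-1}\mathcal S)[P,\Pi],\qquad F=-(\mathcal R_{22}^{-1}\mathcal S_2)[\Pi,\Pi],\qquad\bar v=-\mathcal R[P,\Pi]^{-1}\psi.\tag{4.4}$$
Here $\psi=B^\top\eta+D^\top P\sigma+\bar D^\top\Pi\bar\sigma+\rho$, and $\eta$ solves the linear equation
$$\mathcal D\eta+A^\top\eta+C^\top P\sigma+\bar C^\top\Pi\bar\sigma+Pb+q+\Theta^\top\psi=0,\qquad\eta(T)=g.$$
Let $r=(u,\hat v)-\Theta\hat x-\bar v$ and $\tilde r=\tilde v-F\tilde x$. Apply Itô's formula to $\langle P\hat x+2\eta,\hat x\rangle+\langle\Pi\tilde x,\tilde x\rangle$. Since $(\tilde x,\tilde v)$ has zero mean given $\mathcal G_s$, we obtain
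$$J_\gamma(t,\xi;u,v)=c(t,\xi)+\mathbb E\int_t^T\big(\langle\mathcal R[P,\Pi]r,r\rangle+\langle\mathcal R_{22}[\Pi,\Pi]\tilde r,\tilde r\rangle\big)ds,$$
where $c(t,\xi)$ does not depend on $(u,v)$. The first law makes $r_1=0$, and the second makes $r_2=\tilde r=0$. Both saddle inequalities now follow from (2.13).

In the homogeneous problem from zero with $r_1=0$, the pair $(\hat x,\tilde x)$ solves a linear system driven by $(r_2,\tilde r)$. Thus $\|v\|\le K\|(r_2,\tilde r)\|$, and so $J^0_\gamma\le-c'\|v\|^2$ for some $c'>0$. This proves (iii).

Finally, let $\gamma<\gamma^*$. Proposition 3.1 provides $v$ with $\hat v=0$ and $J_\gamma^0(0,0;0,v)>0$. Under any law $u=\Theta_1\hat x+\bar v_1$, the disturbances $kv$, $k\in\mathbb N$, all produce the same control. Hence $J_\gamma\to\infty$ as $k\to\infty$, which excludes a saddle point. ∎

**Remark 4.1.** Condition (ii) does not involve the initial regime, so neither does $\gamma^*$. Also, every level achieved by feedback from $\hat x$ is already achieved by $u=0$. To go below $\gamma^*$ one needs further information, such as (2.7).

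## 5 Robust $H_\infty$ control of Problem (R-PO)

From now on the system is homogeneous. By independence, a $\mathbb G$-local martingale $M$ is an $\mathbb F$-local martingale, and $[M,\overline W]=0$. By the Kunita–Watanabe inequality, $[M,W]$ has an a.s. square-integrable density. For these and the other standard facts on semimartingales, see [10, 11].

**Definition 5.1.** A *Riccati pair at level $\gamma$* consists of bounded càdlàg $\mathbb G$-adapted $\mathbb S^n$-valued processes $\Pi,P$ on $[0,T]$ such that
$$d\Pi=-\big(\mathcal K[\Pi,\Lambda]-\gamma^2H^\top H\big)ds-dL+dM,\qquad d[M,W]=\Lambda\,ds,\tag{5.1}$$
$$dP=-\big(\mathcal M[P,\Pi,\Lambda']+\Delta\big)ds+dM',\qquad d[M',W]=\Lambda'ds,\tag{5.2}$$
$$P\ge0,\qquad P(T)\ge G,\qquad\Pi-P\gg0,\qquad\mathcal R_{22}[\Pi,\Pi]\ll0.\tag{5.3}$$
Here $M,M'$ are $\mathbb G$-local martingales, $L$ is predictable and nondecreasing in the matrix order, and $\Delta\ge0$ is progressive and a.s. integrable. The pair is *Markovian* if $\Pi$ and $P$ are deterministic functions of $(s,\alpha(s))$, of bounded variation in $s$.

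For a Markovian pair, $\Lambda=\Lambda'=0$. If also $H=0$ and $L,\Delta$ vanish, then (5.1)–(5.2) are the differential equations in (2.11)–(2.12).

We first construct a controller. The storage function in the proof is the one familiar from the deterministic theory [5, 6].

**Lemma 5.1.** *Given a Riccati pair at level $\gamma$, let $\Sigma=\Pi-P$ and $\Theta=-(\mathcal R^{-1}\mathcal S)[P,\Pi,\Lambda']$. Then*
$$\begin{cases}dz=\big[f(z,\Theta z)+\zeta\big]ds+h(z,\Theta z)\,dW,\qquad z(0)=0,\\ \zeta=\Sigma^{-1}\big[\gamma^2H^\top(y-Hz)-\Delta z\big],\qquad u=\Theta_1z,\end{cases}\tag{5.4}$$
*is a linear controller with gain at most $\gamma$.*

*Proof.* By (5.3), $\mathcal R[P,\Pi]^{-1}$ is bounded, so $\Theta$ is a.s. square integrable. Let $\Psi$ be the fundamental matrix of (5.4) with $y=0$. It is $\mathbb G$-adapted and invertible, and
$$z(s)=\gamma^2\Psi(s)\int_0^s\Psi^{-1}\Sigma^{-1}H^\top y\,dr.$$
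This formula is pathwise linear and causal.

Fix $v,y\in L^2_{\mathbb F}$. Put $w=y-Hx$, $e=x-z$, $\nu=v-\Theta_2z$ and $\iota=y-Hz=He+w$. Then
$$de=[f(e,0,\nu)-\zeta]\,ds+h(e,0,\nu)\,dW+\bar h(x,u,v)\,d\overline W.$$
Define
$$\begin{aligned}\pi(e,\nu)&=\mathcal H[\Pi,\Pi,\Lambda](e,0,\nu)-\langle\mathcal Ke,e\rangle\le0,\\ \varphi(x,u,v)&=\mathcal H[P,\Pi,\Lambda'](x,u,v)-\langle(\mathcal M+\Delta)x,x\rangle=\langle\mathcal Rr,r\rangle-\langle\Delta x,x\rangle,\end{aligned}$$
where $r=(u,v)-\Theta x$. Consider
$$U(s)=\langle Px,x\rangle+\langle\Sigma e,e\rangle+\int_0^s\big(\ell-\gamma^2|v|^2-\gamma^2|w|^2\big)ds'.$$
By Itô's formula, the predictable finite variation part of $U$ has differential
$$\big[\varphi(x,u,v)-\varphi(e,0,\nu)+\pi(e,\nu)+\gamma^2|He|^2-\gamma^2|w|^2-2\langle\Sigma e,\zeta\rangle\big]ds-\langle dL\,e,e\rangle.$$
Since $(u,v)-\Theta x=(0,\nu)-\Theta e$, we have
$$\varphi(x,u,v)-\varphi(e,0,\nu)=-\langle\Delta z,z\rangle-2\langle\Delta z,e\rangle.$$
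Also $|He|^2-|w|^2=2\langle H^\top\iota,e\rangle-|\iota|^2$. The bracket therefore equals $\pi(e,\nu)-\langle\Delta z,z\rangle-\gamma^2|\iota|^2\le0$. So $U$ is a local supermartingale starting at zero.

Take $v=0$, and let $\tau$ be a localizing time that also bounds $x$ and $\int|u|^2$. By (2.4), the function $k(t)=\mathbb E\int_0^{t\wedge\tau}\ell\,ds$ satisfies
$$k(t)\le\gamma^2\,\mathbb E\int_0^{t\wedge\tau}|y-Hx|^2ds\le2\gamma^2\|y\|^2+K\int_0^ta(s)k(s)\,ds.$$
Gronwall's inequality and (2.4) give $\|u\|\le K\|y\|$. Hence (5.4) is a linear controller.

For general $v$, the process $U$ now has an integrable lower bound, so $\mathbb EU(T)\le0$. Since $P(T)\ge G$, this implies (2.8). ∎

For the converse we need a margin. The *$\epsilon$-data* are $\ell^\epsilon=\ell+\epsilon\mathcal N$ and $G^\epsilon=G+\epsilon I$, and they satisfy (H2)–(H3). By (2.4), a controller with gain less than $\gamma$ keeps this property for the $\epsilon$-data when $\epsilon$ is small. Given $\epsilon$, every sufficiently small $\mu>0$ satisfies
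$$\mu\big(2|x||f|+|h|^2+|\bar h|^2\big)\le\epsilon\,\mathcal N\qquad\text{for all }(x,u,v).\tag{5.5}$$

**Lemma 5.2.** *Let (5.5) hold. Suppose that $(\Pi,P)$ satisfies Definition 5.1 and (2.13) for the $\epsilon$-data, with $\Pi-P\gg0$ weakened to $\Pi-P\ge-\mu I/2$. Then $(\Pi+\mu I,P)$ is a Riccati pair for the original data at the same level.*

*Proof.* By (5.5),
$$\mathcal H[\Pi+\mu I,\Pi+\mu I,\Lambda]\le\mathcal H^\epsilon[\Pi,\Pi,\Lambda],\qquad\mathcal H[P,\Pi+\mu I,\Lambda']\le\mathcal H^\epsilon[P,\Pi,\Lambda'].$$
The first inequality gives the last condition in (5.3), and the other three are clear. By (2.10), the new values of $\mathcal K$ and $\mathcal M$ do not exceed the old ones. The differences are absorbed into $L$ and $\Delta$. ∎

The next two lemmas recover a pair from a linear controller. The extraction of a Riccati process from a value function and its Hamiltonian system follows ideas of Tang [15, 16] and Sun, Xiong and Yong [14] for one-player problems. The hidden noise is handled in Step 3.

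**Lemma 5.3.** *Let a linear controller $\kappa$ have gain less than $\gamma$ for the $2\epsilon$-data. There are uniformly bounded $\mathcal G_t$-measurable matrices $\Pi^0(t)\ge0$ with the following properties.*

*(i) The process $\Pi(t)=\lim_{r\downarrow t,\,r\in\mathbb Q}\Pi^0(r)$, with $\Pi(T)=G^{2\epsilon}$, satisfies (5.1) and $\mathcal R_{22}[\Pi,\Pi]\ll0$ for the $\epsilon$-data.*

*(ii) With this weight in (4.2), for all $t$, $\xi\in L^2(\mathcal G_t)$ and $v\in L^2_{\mathbb G}$,*
$$\inf_{u\in L^2_{\mathbb G}}\hat J^\epsilon(t,\xi;u,v)\le\mathbb E\langle\Pi^0(t)\xi,\xi\rangle-\epsilon\|v\|^2.\tag{5.6}$$

*Proof.* **Step 1: definition of $\Pi^0$.** For processes on $[t,T]$, put
$$\mathcal E(x,u,v,y)=\mathbb E\Big[\langle G^{2\epsilon}x(T),x(T)\rangle+\int_t^T\big(\ell^{2\epsilon}-\gamma^2|v|^2-\gamma^2|y-Hx|^2\big)ds\Big].$$
Let $I_t(\xi;v,y)$ be its value when $u=\kappa y$ and $x$ is the state from $(t,\xi)$. This quadratic form is bounded uniformly in $t$.

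For $\xi=0$, (2.4) and (2.8) give $\|y\|\le K\|(v,y-Hx)\|$. Since the gain is less than $\gamma$, it follows that $I_t(0;v,y)\le-c\|(v,y)\|^2$. Therefore $I_t(\xi;\cdot)$ has a unique maximizer, which is linear in $\xi$ and has norm at most $K\|\xi\|$. We call the resulting quadruple $(x,u,v,y)$ the *response* to $(t,\xi)$. Denote the maximum by $V_t(\xi)$.

For fixed $v$, the equation $y=Hx$ is solvable by Picard iteration. Indeed, causality and boundedness of $\kappa$ give
$$\mathbb E|x(s)-x'(s)|^2\le K\,\mathbb E\int_t^s|y-y'|^2dr$$
for the states produced by $y$ and $y'$. The same holds for $y=H\hat x$ in the system (4.1). Taking $v=0$ and $y=Hx$ shows that $V_t\ge0$.

Let $(\psi_k)$ be an orthonormal basis of $L^2(\sigma\{\overline W(r):r\le t\})$. By independence, $(\xi,v,y)=\sum_k\psi_k(\xi_k,v_k,y_k)$, where $\xi_k\in L^2(\mathcal G_t)$ and $v_k,y_k$ are $\mathbb F^t$-progressive. Since $\kappa$ is pathwise linear and $\mathbb G$-adapted, $u$ and $x$ expand accordingly, and
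$$I_t(\xi;v,y)=\sum_kI_t(\xi_k;v_k,y_k).$$
The maximization is thus termwise. In particular:

(∗) If $\xi\in L^2(\mathcal G_t)$, its response is $\mathbb F^t$-adapted. If also $\psi\in L^2(\sigma\{\overline W(r):r\le t\})$, the response to $\psi\xi$ is $\psi$ times the response to $\xi$.

The form $I_t$ also splits over $E$ and $E^c$ for each $E\in\mathcal G_t$. So the operator representing $V_t$ on $L^2(\mathcal G_t)$ commutes with multiplication by every $\mathbf 1_E$. It is therefore multiplication by a bounded $\mathcal G_t$-measurable matrix $\Pi^0(t)\ge0$. By the expansion, $V_t(\xi)=\mathbb E\langle\Pi^0(t)\xi,\xi\rangle$ on all of $L^2(\mathcal F_t)$.

**Step 2: proof of (i).** Let $t<t'$ and choose $y=0$ on $[t,t']$, so that $u=0$ there. Maximizing after $t'$ gives
$$V_t(\xi)\ge\mathbb E\int_t^{t'}\big(\ell^{2\epsilon}(x,0,v)-\gamma^2|v|^2-\gamma^2|Hx|^2\big)ds+V_{t'}(x(t')).$$
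For a constant matrix $F$, let $\Phi_F$ be the invertible fundamental matrix of the system with $u=0$, $v=Fx$. Apply the inequality to $\xi=\mathbf 1_E\Phi_F(t)c$, with $E\in\mathcal F_t$ and $c\in\mathbb R^n$. It shows that, along $x=\Phi_Fc$,
$$\langle\Pi^0(t)x,x\rangle+\int_0^t\big(\ell^{2\epsilon}(x,0,Fx)-\gamma^2|Fx|^2-\gamma^2|Hx|^2\big)ds\tag{5.7}$$
is an $\mathbb F$-supermartingale. Its right limits along the rationals form a càdlàg supermartingale.

By polarization and the invertibility of $\Phi_0$, the process $\Pi$ exists and is a bounded $\mathbb F$-semimartingale. It is $\mathbb G$-adapted, so by Stricker's theorem it is a $\mathbb G$-semimartingale. Write $d\Pi=d\Gamma+dM$, with $\Gamma$ predictable of finite variation and $d[M,W]=\Lambda\,ds$.

Define the symmetric matrix $N_F$ by
$$\langle N_Fx,x\rangle=\mathcal H^{2\epsilon}[\Pi,\Pi,\Lambda](x,0,Fx)-\gamma^2|Hx|^2.$$
The predictable part of the regularized process (5.7) has differential $\langle(d\Gamma+N_Fds)x,x\rangle$, which must be nonpositive. Since $\Phi_F$ is invertible, $d\Gamma+N_Fds\le0$ a.s., simultaneously for all rational $F$. Hence the singular part of $\Gamma$ is nonincreasing. By density of the pairs $(x,Fx)$, its derivative satisfies, a.e.,
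$$\langle\dot\Gamma x,x\rangle+\mathcal H^{2\epsilon}[\Pi,\Pi,\Lambda](x,0,v)\le\gamma^2|Hx|^2\qquad\text{for all }(x,v).$$
At $x=0$ this gives $\mathcal R^\epsilon_{22}[\Pi,\Pi]\le-\epsilon I$. Replacing $\mathcal H^{2\epsilon}$ by the smaller form $\mathcal H^\epsilon$ and maximizing over $v$ gives (5.1).

**Step 3: proof of (ii).** Given $(t,\xi,v)$, solve (4.1) with $u=\kappa y$ and $y=H\hat x$. All these processes are $\mathbb G$-adapted. Put $\beta=\bar h(\hat x,u,v)$. Take a partition $t=t_0<\dots<t_N=T$ with rational interior points, and set
$$\xi_k=\int_{t_{k-1}}^{t_k}\beta\,d\overline W,\qquad 1\le k\le N.$$
Let $\mathbf z_0=(\hat x,u,v,y)$. For $k\ge1$, let $\mathbf z_k$ be the response to $(t_k,\xi_k)$, taken to be zero before $t_k$.

The variable $\xi_k$ is an $L^2$ limit of sums of products $\psi\xi'$, where $\xi'\in L^2(\mathcal G_{t_k})$ and $\psi$ is an increment of $\overline W$ within $[t_{k-1},t_k]$. By (∗), $\mathbf z_k$ is $\mathcal F_T^{t_{k-1}}$-measurable and has zero mean given $\mathcal F_T^{t_k}$. So $\mathbf z_0,\dots,\mathbf z_N$ are mutually orthogonal for every quadratic integrand with $\mathcal G_T$-measurable coefficients.

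Write $(X,u',v',y')=\sum_k\mathbf z_k$. By orthogonality, $\sup_s\|X(s)\|+\|(u',v',y')\|$ is bounded independently of the partition, and
$$\mathcal E(X,u',v',y')=\mathcal E(\mathbf z_0)+\sum_{k=1}^NV_{t_k}(\xi_k)=\mathcal E(\mathbf z_0)+\sum_{k=1}^N\mathbb E\int_{t_{k-1}}^{t_k}\langle\Pi^0(t_k)\beta,\beta\rangle ds.$$
By dominated convergence, the right side tends to $\hat J^{2\epsilon}(t,\xi;u,v)$ as the mesh tends to zero.

By linearity, $u'=\kappa y'$. Let $x$ be the true state from $(t,\xi)$ with inputs $(u',v')$, and let $e=x-X$. If $\lfloor s\rfloor$ is the last partition point not exceeding $s$, then
$$e(s)=\int_{\lfloor s\rfloor}^s\beta\,d\overline W+\int_t^s\big(Ae\,dr+Ce\,dW+\bar Ce\,d\overline W\big).$$
Gronwall's inequality gives $\sup_s\|e(s)\|\to0$. Therefore
$$V_t(\xi)\ge\mathcal E(x,u',v',y')\longrightarrow\hat J^{2\epsilon}(t,\xi;u,v)\ge\hat J^\epsilon(t,\xi;u,v)+\epsilon\|v\|^2.$$
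This proves (5.6). ∎

**Lemma 5.4.** *In the setting of Lemma 5.3, equation (5.2) for the $\epsilon$-data has a solution with $\Delta=0$, $P(T)=G^\epsilon$ and $0\le P\le\Pi$.*

*Proof.* We use the $\epsilon$-data, omit the superscript, and write $x$ for the state (4.1).

**Step 1: the value of the auxiliary game.** Since $\Pi\ge0$, the functional $\hat J$ is uniformly convex in $u$. By (5.6), $\min_u\hat J$ is uniformly concave in $v$. So $\hat J(t,\xi;\cdot,\cdot)$ has a unique stationary point, linear and bounded in $\xi$, and its value there is $\max_v\min_u\hat J$.

The functional splits over events of $\mathcal G_t$. As before, this value is therefore $\mathbb E\langle P^0(t)\xi,\xi\rangle$ for a $\mathcal G_t$-measurable matrix $P^0(t)$. We have
$$c_0I\le P^0(t)\le\Pi^0(t)$$
for a constant $c_0>0$. The upper bound is (5.6). For the lower bound, take $v=0$ and use $\hat J\ge\epsilon\,\mathbb E[|x(T)|^2+\int\mathcal N\,ds]$ together with (2.5).

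Along the stationary trajectory, solve the linear adjoint equation in $\mathbb G$:
$$dp=-\big[A^\top p+C^\top k+\bar C^\top\Pi\bar h+Qx+S^\top(u,v)\big]ds+k\,dW+dM^\perp,\qquad p(T)=Gx(T),$$
where $M^\perp$ is a martingale orthogonal to $W$. By duality, the gradient of $\hat J$ in $\xi$ is $2p(t)$, and stationarity is equivalent to
$$B^\top p+D^\top k+\bar D^\top\Pi\bar h+Sx+R_\gamma(u,v)=0.\tag{5.8}$$
Thus $p(t)=P^0(t)\xi$. By (5.8), the restriction to $[s,T]$ is stationary for $(s,x(s))$. Hence $p(s)=P^0(s)x(s)$ a.s., for each $s\ge t$.

**Step 2: the semimartingale property.** Let $t<t'$ and restrict $v$ to vanish on $[t,t']$. After minimization over $u|_{[t',T]}$, the quadratic functional is uniformly convex in $u|_{[t,t']}$ and uniformly concave in $v|_{[t',T]}$. The remaining maximum and minimum therefore commute, and
$$\mathbb E\langle P^0(t)\xi,\xi\rangle\ge\inf_u\mathbb E\Big[\epsilon\int_t^{t'}\mathcal N(x,u,0)\,ds+\langle P^0(t')x(t'),x(t')\rangle\Big].$$
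Take $\xi=\mathbf 1_EP^0(t)^{-1}c$, with $c\in\mathbb R^n$ and $E\in\mathcal G_t$. On $E$, use the inequalities
$$\langle P^0(t')x,x\rangle\ge2\langle c,x\rangle-\langle P^0(t')^{-1}c,c\rangle,\qquad2\langle c,f\rangle+\epsilon\mathcal N\ge-Ka|c|^2.$$
They give
$$\mathbb E\big[\mathbf 1_E\langle P^0(t')^{-1}c,c\rangle\big]\ge\mathbb E\big[\mathbf 1_E\langle P^0(t)^{-1}c,c\rangle\big]-K|c|^2\,\mathbb P(E)\int_t^{t'}a\,ds.$$
So $\langle P^0(t)^{-1}c,c\rangle+K|c|^2\int_0^ta$ is a bounded submartingale.

It follows that the rational right limits of $P^0$ exist. Together with $P(T)=G$, they define a semimartingale $P$ with $c_0I\le P\le\Pi$. By right continuity, $p=Px$ identically.

**Step 3: the equation.** Write $dP=d\Gamma'+dM'$, with $\Gamma'$ predictable of finite variation and $d[M',W]=\Lambda'ds$. Taking covariations with $W$ in $p=Px$ gives $k=\Lambda'x+Ph$. Then (5.8) reads $\mathcal Sx+\mathcal R(u,v)=0$, with arguments $[P,\Pi,\Lambda']$.

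Since $0\le P\le\Pi$, Lemma 5.3(i) implies (2.13). Hence $(u,v)=\Theta x$, where $\Theta=-\mathcal R^{-1}\mathcal S$ is a.s. square integrable. Comparing the finite variation parts in $p=Px$, we get
$$d\Gamma'\,x=-\big[\mathcal Qx+\mathcal S^\top(u,v)\big]ds=-\mathcal M[P,\Pi,\Lambda']x\,ds.$$
Take $t=0$ and let $\xi$ run through the standard basis. The trajectories form the fundamental matrix of $dx=(A+B\Theta)x\,ds+(C+D\Theta)x\,dW$, which is invertible. Therefore $d\Gamma'=-\mathcal M\,ds$. ∎

**Theorem 5.1.** *Let (H1)–(H3) hold and $H(\cdot,j)\in L^2(0,T)$. Problem (R-PO) has a linear solution at level $\gamma$ if and only if a Riccati pair exists at some level $\gamma'\in(0,\gamma)$. In that case (5.4), formed at level $\gamma'$, is a solution.*

*Proof.* Sufficiency is Lemma 5.1. Conversely, choose $\gamma'$ strictly between the gain of the controller and $\gamma$. Choose $\epsilon$ so small that the gain for the $2\epsilon$-data is less than $\gamma'$. Apply Lemmas 5.3, 5.4 and 5.2 at level $\gamma'$. ∎

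Step 3 of Lemma 5.3 used superposition, which is not available for a nonlinear controller. In the scalar case we replace it by a disturbance that conceals the effect of $\overline W$ and reveals it at chosen times.

**Theorem 5.2.** *Let the assumptions of Theorem 5.1 hold, and suppose that $H=0$ or $n=1$. Problem (R-PO) is solvable at level $\gamma$, by a possibly nonlinear controller, if and only if a Markovian Riccati pair exists at some level $\gamma'\in(0,\gamma)$.*

*Proof.* By Lemma 5.1, it suffices to show that a controller $\kappa$ with gain less than $\gamma$ yields a Markovian pair at level $\gamma$. Choose $\epsilon$ so that its gain $\gamma_\kappa$ for the $\epsilon$-data is less than $\gamma$. We use these data and omit the superscript.

If $H=0$, then (2.8) with $v=y=0$ gives $\kappa0=0$. Taking $y=0$ and arbitrary $v$ now gives $\gamma_0<\gamma$. Lemmas 3.1, 4.1 and 5.2 provide the pair.

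Let $n=1$. Fix $\gamma_1\in(\gamma_\kappa,\gamma)$ and put $\delta=(\gamma^2-\gamma_1^2)/2$. Choose $\mu$ satisfying (5.5) and $\mu|D_2|^2\le\delta$. For $Y,Z\ge-\mu$, (5.5) gives $\mathcal R_{11}[Y,Z]\gg0$ and $\ell+Z\bar h^2\ge0$. Set
$$t_k=kT/N,\qquad\omega_N=\max_k\int_{t_{k-1}}^{t_k}a\,ds,$$
so that $\omega_N\to0$. For a trajectory starting at $t$, let $\lfloor s\rfloor$ be the larger of $t$ and the last grid point not exceeding $s$.

First we check that $\kappa0=0$. Start from $x(0)=0$ with $v=0$ and $y(s)=Hx(\lfloor s\rfloor)$. This loop is solved one cell at a time. By (2.8), (2.5) and (2.4), $J^0\le K\omega_NJ^0$. For large $N$ this forces $u=0$ and $y=0$.

Starting from $\Pi(T)=P(T)=G$, consider the backward recursion
$$\begin{cases}\mathcal D\Pi+\mathcal K^\flat[\Pi]=\gamma^2|H|^2,\qquad\mathcal DP+\mathcal M^\flat[P,\Pi]=0\qquad\text{on }[t_{k-1},t_k),\\ \Pi(t_k-,j)=\max\{\Pi(t_k,j),P(t_k,j)\},\qquad P(t_k-,j)=P(t_k,j).\end{cases}\tag{5.9}$$

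**Step 1: an a priori bound.** Suppose that (5.9) has a solution on $[t,T]$, where $t>0$, with $\Pi,P\ge-\mu$. Define $F,\pi,\Theta,\varphi$ as in Lemmas 3.1 and 4.1, except that $\gamma^2|Hx|^2$ is subtracted in the definition of $\pi$. As there, $\pi(x,Fx)\ge0$ and (4.3) holds.

In this proof, $\hat x$ and $\tilde x$ denote the following processes. They start from $\hat\xi=\mathbb E[\xi|\mathcal G_t]$ and $\tilde\xi=\xi-\hat\xi$. Inside each cell,
$$\begin{aligned}d\hat x&=f(\hat x,u,\hat v)\,ds+h(\hat x,u,\hat v)\,dW,\\ d\tilde x&=f(\tilde x,0,\tilde v)\,ds+h(\tilde x,0,\tilde v)\,dW+\bar h(x,u,v)\,d\overline W,\end{aligned}$$
where
$$x=\hat x+\tilde x,\quad\hat v=\Theta_2\hat x,\quad\tilde v=F\tilde x,\quad v=\hat v+\tilde v,\quad y(s)=H\hat x(\lfloor s\rfloor),\quad u=\kappa y.$$
At each $t_k\in(t,T)$ with $\Pi(t_k,\alpha(t_k))<P(t_k,\alpha(t_k))$, we reset $(\hat x,\tilde x)$ to $(x,0)$. The system is solved one cell at a time in $L^2_{\mathbb F}$. The sum $x$ is the state from $(t,\xi)$ with inputs $(u,v)$.

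We claim that $(\tilde x,\tilde v)(s)$ is orthogonal to $(\hat x,u,\hat v)(s)$, even after multiplication by bounded $\mathcal G_T$-measurable coefficients. The event that the last reset up to $s$ occurs at $t_k$ belongs to $\mathcal G_s$. On it, the processes agree up to $s$ with those obtained by forcing a reset at $t_k$ and none later. For the latter processes, $\hat x,y,u$ are $\mathcal F_{t_k}\vee\mathcal G_T$-measurable. The conditional mean of $\tilde x$ given this $\sigma$-algebra solves a homogeneous linear equation from zero, so it vanishes. On the event of no reset, condition on $\mathcal G_T$ instead. This proves the claim, and the argument applies to left limits too.

Consequently $\mathbb E[P\hat x^2+\Pi\tilde x^2]$ does not jump at grid points. Indeed, at a reset the integrand changes from $P(\hat x^2+\tilde x^2)$ to $P(\hat x+\tilde x)^2$, and otherwise it does not change. Itô's formula and orthogonality give
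$$J^0-\gamma^2\|(v,H\tilde x)\|^2=\mathbb E\big[P(t)\hat\xi^2+\Pi(t)\tilde\xi^2\big]+\mathbb E\int_t^T\big[\varphi(\hat x,u,\hat v)+\pi(\tilde x,\tilde v)\big]ds,\tag{5.10}$$
where $J^0=J^0(t,\xi;u,v)$. Both integrands are nonnegative.

Next, $y-Hx=-H\tilde x+H(\hat x(\lfloor\cdot\rfloor)-\hat x)$. By (2.5) and orthogonality,
$$\|H(\hat x(\lfloor\cdot\rfloor)-\hat x)\|^2\le K\omega_N\,\mathbb E\int_t^T\mathcal N(x,u,v)\,ds\le K\omega_NJ^0/\epsilon.$$
Since $\kappa0=0$, the control vanishes before $t$. Subtract from $x$ the zero-input solution starting at $(t,\xi)$, and apply (2.8) and (2.3). We obtain
$$(J^0)^{1/2}\le\gamma_\kappa\|(v,H\tilde x)\|+K\omega_N^{1/2}(J^0)^{1/2}+K\|\xi\|.$$
The constants do not depend on $N,t,\Pi,P$. Hence, for all large $N$,
$$(J^0)^{1/2}\le\gamma_1\|(v,H\tilde x)\|+K\|\xi\|.\tag{5.11}$$
So the left side of (5.10) is at most $K_0\|\xi\|^2$, with $K_0$ independent of $N$ and $t$. We may assume that $K_0\ge\max_jG(j)$.

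Let $\varsigma=\operatorname{sgn}\overline W(t)$. The choices $\xi=\mathbf 1_{\{\alpha(t)=j\}}$ and $\xi=\varsigma\mathbf 1_{\{\alpha(t)=j\}}$ give $P(t,j)\le K_0$ and $\Pi(t,j)\le K_0$.

**Step 2: existence.** While all unknowns lie in $[-\mu,K_0+\mu]$, the derivatives in (5.9) are bounded by $Ka$, with $K$ independent of $N$. Increase $N$ so that $K\omega_N\le\mu/4$.

Suppose that $0\le P(t_k-)\le\Pi(t_k-)\le K_0$, which is true for $k=N$. Then the solution exists on the preceding cell, and each component moves by at most $\mu/4$. In particular, $\Pi-P\ge-\mu/2$ and $\Pi,P\ge-\mu$ there.

Since $\ell+\Pi\bar h^2\ge0$, formula (4.3) with $(u,v)=(\Theta_1\hat x,0)$ gives $P\ge0$ on this cell. If $k>1$, Step 1 and the jump rule restore the induction hypothesis at $t_{k-1}$. Thus (5.9) is solved on $[0,T]$.

**Step 3: removal of the truncation.** Let $t$ be a Lebesgue point of $\mathcal R_{22}[\Pi,\Pi](\cdot,j)$ in the interior of a cell. Repeat Step 1 with $\xi=0$, but use $\tilde v=\varsigma\nu\mathbf 1_{\{\alpha(t)=j\}}$ on a short interval $[t,t+\tau]$. This input has zero mean given $\mathcal G_T$, so (5.10) and (5.11) remain valid. They give
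$$\mathbb E\int_t^{t+\tau}\pi(\tilde x,\tilde v)\,ds\le-2\delta\|v\|^2\le-2\delta\tau|\nu|^2\,\mathbb P(\alpha(t)=j).$$
As in Lemma 3.1, it follows that $\mathcal R_{22}[\Pi,\Pi]\le-2\delta I$ a.e. Since $P\le\Pi+\mu/2$, also $\mathcal R_{22}[P,\Pi]\le-\delta I$. Both truncations are therefore inactive.

The jumps of $\Pi$ at the grid points are downward, and they form the process $L$ in (5.1). Lemma 5.2 now gives a Markovian pair for the original data. ∎

## 6 Two examples

In both examples $n=2$, $m=n_v=n_y=1$, $0<\varrho\le1$, and
$$J^0=\mathbb E\Big[x_2(T)^2+\varrho^2\int_0^T(u^2+v^2)\,ds\Big].$$
Assumptions (H1)–(H3) hold. We write $c=\int_0^1v\,ds$. Related effects are known for other criteria: see [2] for regime memory in mean-square filtering, and [4] for nonlinear control under multiplicative observation noise.

**Example 6.1 (Markovian pairs do not suffice).** Take two regimes, $T=4$, and
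$$\dot x_1=\mathbf 1_{[0,1)}v,\qquad\dot x_2=\mathbf 1_{[1,2)}\mathbf 1_{\{\alpha=1\}}x_1+\mathbf 1_{[3,4]}u,\qquad y=\varrho^{-1}\mathbf 1_{[2,3)}x_1+w.$$
Let $\vartheta=\int_1^2\mathbf 1_{\{\alpha=1\}}ds$. The linear controller $u=-\mathbf 1_{[3,4]}\vartheta\varrho\int_2^3y\,ds$ gives
$$x_2(4)=-\vartheta\varrho\int_2^3w\,ds,\qquad J^0\le3\varrho^2(\|v\|^2+\|w\|^2).$$
By the proof of Theorem 5.1, Riccati pairs exist at every level above $\sqrt3\,\varrho$.

For a Markovian pair, the coefficients of (5.4) are functions of $(s,\alpha(s))$. Take $v=\mathbf 1_{[0,1)}$ and $w=0$. Then $z(2)=0$, so $u$ depends only on $\alpha|_{[2,4]}$. By the Markov property,
$$J^0\ge\mathbb E\operatorname{Var}(\vartheta\mid\alpha(2))>0.$$
By Lemma 5.1, the levels of Markovian pairs are thus bounded away from zero, uniformly in $\varrho$.

**Example 6.2 (nonlinear controllers can be arbitrarily better).** Take $T=5$ and the regime-independent system
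$$\begin{aligned}dx_1&=\mathbf 1_{[0,1)}v\,ds+\mathbf 1_{[2,3)}x_1\,d\overline W,\\ dx_2&=(\mathbf 1_{[0,1)}v+\mathbf 1_{[4,5]}u)\,ds+2\cdot\mathbf 1_{[2,3)}x_2\,d\overline W,\\ y&=\varrho^{-1}\mathbf 1_{[1,2)\cup[3,4)}x_1+w.\end{aligned}$$
With $X=\exp(\overline W(3)-\overline W(2)-1/2)$, we have $x_1(3)=cX$ and $x_2(3)=cX^2/\mathrm e$.

For a linear controller, take $v=\mathbf 1_{[0,1)}$ and $w=0$. Then $\int_4^5u\,ds=k_0+k_1X$, where $k_0,k_1$ are $\mathcal G_T$-measurable and hence independent of $X$. The squared gain is therefore at least the error of the linear regression of $X^2/\mathrm e$ on $X$, which is
$$\mathrm e^4-1-\frac{(\mathrm e^2-1)^2}{\mathrm e-1}=(\mathrm e^2-1)(\mathrm e^2-\mathrm e)>25.$$

Now let $\phi_N(r_1,r_2)=\mathrm e^{-1}r_1\min\{r_2^2/r_1^2,N^2\}$, with $\phi_N(0,r_2)=0$. This function is globally Lipschitz. Use the controller
$$u=-\mathbf 1_{[4,5]}\,\phi_N\Big(\varrho\int_1^2y\,ds,\ \varrho\int_3^4y\,ds\Big).$$
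Its argument differs from $(c,cX)$ by at most $\varrho\|w\|$ in $L^2$, and $c$ is independent of $X$. So its gain is at most
$$\mathrm e^{-1}\|(X^2-N^2)^+\|+K_N\varrho,$$
where $K_N$ depends only on $N$. This is as small as we wish if we first take $N$ large and then $\varrho$ small. Every linear controller, in contrast, has gain greater than $5$.

## 7 Conclusions

Under (H1)–(H3), the partial information problem of [18] is solvable exactly when $\gamma$ exceeds the gain of the uncontrolled system. Its Riccati equations and sign conditions then hold automatically. With an observation whose error has finite energy, a stochastic inequality version of the same equations characterizes the levels achievable by linear controllers. For a scalar state it characterizes the levels achievable by all controllers.

For $n\ge2$ and $H\ne0$, the optimal level over nonlinear controllers is not determined here. Example 6.2 shows that it requires a different criterion.
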